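\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bhi}{b_{\rm hi}}
\newcommand{\bmid}{b_{\rm mid}}
\newcommand{\blo}{b_{\rm lo}}

\title{Adaptive Hyperparameter Search with Differential Privacy:\\
A Return Trip Replaces Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hyperparameter space that is too large to enumerate is usually searched by proposing a change, testing it, and keeping it if it helps. Known privacy analyses of such a search charge for every improvement, keep it close to random search, or require a proof that it converges. We show that for reversible searches all three can be avoided. It suffices to release the endpoint only if a second run finds its way from there back to the start. If one record changes the edge weights of the search by a factor of at most $e^{\eta}$, with $\eta\le1$, this release is $(O(\eta\log(e/\delta)),\delta)$-differentially private, whatever the number of candidates, the number of steps, the utility gained or the mixing time. From this we build a tuner that is always $((2+\theta)\eps_0,\delta)$-differentially private, where $2\eps_0$ is the cost of the exact exponential mechanism and $\theta>0$ is any constant. It samples from that mechanism in polynomial time whenever simulated tempering mixes rapidly on the dataset at hand. Slow mixing can therefore cost utility, but never privacy.
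\end{abstract}

\section{Introduction}
A model trained with differential privacy (DP)~\cite{DMNS} is only as private as the search that chose its hyperparameters. Composing $T$ runs that are each $\eps$-DP costs $\tilde O(\sqrt T\eps)$~\cite{DRV,KOV}. Random stopping lowers the cost to $2\eps$ or $3\eps$~\cite{LT,PS}, but this method and its refinements~\cite{Ghazi} do not let one run guide the next. DP-HyPO~\cite{HyPO} allows such guidance, and pays for the logarithm of the factor by which the search departs from its prior. Ding and Wu~\cite{DW} score candidates by non-private runs on disjoint parts of the data and raise a threshold by repeated propose-test steps. Their additional cost is $\tilde O(\sqrt{(u^*-u_0)/g})\,\eps_0$, where $u^*-u_0$ is the utility gained and $g$ is its granularity. They regard the dependence on the gain as unavoidable. Target charging~\cite{CL} likewise pays for each improvement.

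If every candidate can be evaluated, the exponential mechanism~\cite{MT} removes that dependence. The difficulty lies in spaces that must be explored step by step. There the exponential mechanism is implemented by a Markov chain, and its privacy guarantee rests on the chain having converged~\cite{WFS}. Rigorous treatments assume convexity~\cite{GLL,AT}, assume a known minorization bound~\cite{SRS}, or go back to paying for every step~\cite{HJDH}. Validation accuracy comes with no such structure, and convergence is computationally hard to diagnose in general~\cite{BBM}.

In this paper, we prove that the last iterate of a propose-test search can be released at a cost independent of its length and its gain, with no assumption about convergence. Theorem~\ref{thm:trip} shows that one additional test, a return trip to the starting point, achieves this for every reversible chain whose edge weights are stable. Theorem~\ref{thm:main} turns that test into a tuner which 1) is private on all datasets, at a cost arbitrarily close to that of the exact exponential mechanism, and 2) samples from that mechanism whenever simulated tempering works on the actual dataset. The tuner does not certify convergence. It may miss a mode, but a missed mode cannot cause a leak. It accepts either non-private or private training runs, and it applies to the exponential mechanism for any bounded, low-sensitivity score on a finite set. We know of no earlier implementation with both properties. Table~\ref{tab:comp} compares the methods.

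\begin{table}[ht]
\centering\small
\caption{Methods for tuning with DP. One private training run costs $\eps$.}
\label{tab:comp}
\begin{tabular}{lccc}
\toprule
Method & Adaptive proposals & Privacy needs mixing & Privacy budget\\ \midrule
Composition of $T$ runs & Yes & No & $\tilde O(\sqrt T\eps)$\\
Random stopping~\cite{LT,PS} & No & No & $2\eps$ or $3\eps$\\
DP-HyPO~\cite{HyPO} & Density ratio $\le R$ & No & $(2+\theta)(\eps+\log R)$\\
Ding and Wu~\cite{DW} & No (full grid) & No & $\eps+\tilde O(\sqrt{(u^*-u_0)/g})\,\eps_0$\\
Exp.\ mechanism by a chain & Yes & Yes & $\eps+2\eps_0$\\
Ours, non-private runs$^\bigstar$ & Yes & No & $\eps+(2+\theta)\eps_0$\\
Ours, private runs$^\bigstar$ & Yes & No & $(2+\theta)\eps$\\ \bottomrule
\end{tabular}
\begin{flushleft}
$\bigstar$: Proposals must be reversible, the guarantee is approximate DP, and the tuner may abstain if the search mixes slowly.
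\end{flushleft}
\end{table}

\section{Propose-test Search with a Return Trip}\label{sec:trip}
A \emph{network} is a finite connected graph with positive edge weights $c_e$, a start vertex $o$, and a nonempty set of \emph{exits}. An exit $e$ is an additional weighted edge from a vertex $y_e$ to an absorbing vertex $\dagger$. Some exits are marked as \emph{releasing}. Edges other than exits are \emph{inner}. The walk on the network leaves a vertex along an edge chosen with probability proportional to its weight. Idle steps are allowed, since they do not affect where the walk goes.

Every irreducible reversible chain on a finite set, stopped at a constant rate, has this form. For example, the Metropolis search proposes $x'$ from a symmetric kernel $K(x,\cdot)$ and accepts if $u(x')+Z/\lambda\ge u(x)$, where $Z$ is standard exponential. Up to constant factors, its weights are $K(x,x')e^{\lambda\min\{u(x),u(x')\}}$ on inner edges and $e^{\lambda u(x)}$ on exits. If the utility $u$ has sensitivity $\Delta$, one record changes each weight by a factor of at most $e^{\lambda\Delta}$.

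\begin{algorithm}[ht]
\caption{\textbf{Search with a Return Trip}}\label{alg:trip}
\KwIn{A network.}
\KwOut{A releasing exit, or $\bot$.}
Walk from $o$ until some exit $e$ is taken \tcp*{Propose}
Start a fresh walk at $y_e$ and run it until it is at $o$ or $\dagger$ \tcp*{Test}
\leIf{$e$ is releasing and the second walk ended at $o$}{\Return $e$}{\Return $\bot$}
\end{algorithm}

Algorithm~\ref{alg:trip} has several ancestors. Round trips are a familiar diagnostic for Monte Carlo methods~\cite{THT}, and Fill's perfect sampler~\cite{Fill} accepts an endpoint after a reverse run. Our analysis uses the electrical description of reversible chains~\cite{LP} and test functions in the style of Moser~\cite{Moser}. Call two laws \emph{$(\eps,\delta)$-close} if $P(E)\le e^\eps P'(E)+\delta$ and $P'(E)\le e^\eps P(E)+\delta$ for all events $E$. An algorithm is $(\eps,\delta)$-DP if its output laws on neighbouring datasets are $(\eps,\delta)$-close.

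\begin{theorem}\label{thm:trip}
Consider two networks that differ only in their weights, with $|\log(c'_e/c_e)|\le\eta$ for all $e$. Let $b,b'$ be the probabilities that Algorithm~\ref{alg:trip} returns $\bot$ on them. Let $\nu(A),\nu'(A)$ be the probabilities that it returns a member of a nonempty set $A$ of releasing exits. Then
\[
b'\le e^{6\eta}b,\qquad
2+\log\frac1{\nu'(A)}\le e^{18\eta}\Big(2+\log\frac1{\nu(A)}\Big).
\]
Hence, for every $\delta\in(0,1)$, the output laws are $(\eps,\delta)$-close with $\eps=(e^{18\eta}-1)(2+\log\frac1\delta)$.
\end{theorem}

\begin{proof}
We first express the output law through the energy of a harmonic function, and then differentiate it along a path between the two networks.

\emph{The output law.} Orient the edges, with exits pointing to $\dagger$. Write $\nabla_ef$ for the increment of $f$ along $e$, and $Q(f,\varphi)=\sum_ec_e\nabla_ef\,\nabla_e\varphi$, where the sum includes the exits. Let $v(y)$ be the probability that the walk from $y$ reaches $o$ before $\dagger$. Then $v(o)=1$, $v(\dagger)=0$, and $v$ is positive and harmonic elsewhere. Thus
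\begin{equation}\label{eq:harm}
Q(v,\varphi)=0\qquad\text{whenever }\varphi(o)=\varphi(\dagger)=0.
\end{equation}
Put $C=Q(v,v)$. Taking $\varphi=v-\mathbf 1_{\{y\ne\dagger\}}$ and $\varphi=v-\mathbf 1_{\{o\}}$ gives
\begin{equation}\label{eq:cap}
C=\sum_{e\ \rm exit}c_ev(y_e)=Q(v,\mathbf 1_{\{o\}}).
\end{equation}
Let $G(y,y')$ be the expected number of visits to $y'$ by the walk from $y$ without idling, and let $c(y)$ be the total weight at $y$. By reversibility, $G(o,y)/c(y)=G(y,o)/c(o)=v(y)G(o,o)/c(o)$. So the first walk takes exit $e$ with probability proportional to $c_ev(y_e)$, and by \eqref{eq:cap} that probability is $c_ev(y_e)/C$. The second walk succeeds with probability $v(y_e)$. A releasing exit is therefore returned with probability
\begin{equation}\label{eq:nu}
\nu(e)=c_ev(y_e)^2/C,
\end{equation}
which is its share of the energy $Q(v,v)$. Consequently $B=bC$ is the energy of $v$ on all the other edges, including all inner edges.

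\emph{Interpolation.} Let $h_e=\log(c'_e/c_e)$ and give $e$ the weight $c_e\exp(th_e)$, for $t\in[0,1]$. From now on all quantities refer to the network at time $t$, and a dot denotes $d/dt$. They are smooth in $t$, because $v$ solves a nonsingular linear system. Let $Q^h$ be $Q$ with $c_eh_e$ in place of $c_e$. Differentiating \eqref{eq:harm} gives
\begin{equation}\label{eq:lin}
Q(\dot v,\varphi)=-Q^h(v,\varphi)\qquad\text{whenever }\varphi(o)=\varphi(\dagger)=0.
\end{equation}
Since $\dot v$ vanishes at $o$ and $\dagger$, we have $Q(v,\dot v)=0$. With $\psi=\dot v/v$, it follows that
\begin{equation}\label{eq:der}
\bar h:=\frac{\dot C}C=\sum_eh_e\frac{c_e(\nabla_ev)^2}C\in[-\eta,\eta],\qquad
\dot\nu(A)=\sum_{e\in A}\nu(e)\big(h_e-\bar h+2\psi(y_e)\big).
\end{equation}

\emph{The failure probability.} Apply \eqref{eq:harm} to $\varphi=|\dot v|$. This gives
\[
\sum_{e\ \rm exit}c_ev(y_e)|\dot v(y_e)|\le\sum_{e\ \rm inner}c_e|\nabla_ev||\nabla_e\dot v|\le\sqrt{B\,Q(\dot v,\dot v)}.
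\]
So \eqref{eq:lin} with $\varphi=\dot v$ yields $Q(\dot v,\dot v)\le2\eta\sqrt{B\,Q(\dot v,\dot v)}$, that is, $Q(\dot v,\dot v)\le4\eta^2B$. Hence $|\dot B|\le\eta B+2\sqrt{B\,Q(\dot v,\dot v)}\le5\eta B$, and
\begin{equation}\label{eq:L2}
|\dot b|\le6\eta b,\qquad
\sum_{e\ \rm releasing}\nu(e)\psi(y_e)^2\le Q(\dot v,\dot v)/C\le4\eta^2b.
\end{equation}
The first inequality integrates to the first claim of the theorem.

\emph{Higher moments.} To have a chain rule, identify each edge with $[0,1]$ and extend $v$ and $\dot v$ linearly along it. Then $\psi=\dot v/v$ is smooth on each inner edge, and equals the constant $\psi(y_e)$ on an exit $e$. Let $\partial$ be the derivative along an edge, and put
\[
X=\partial v,\qquad Y=v\,\partial\psi,\qquad
\int F:=\frac1C\sum_ec_e\int_0^1F|_e.
\]
On edge $e$, both $X=\nabla_ev$ and $\psi X+Y=\nabla_e\dot v$ are constant. Also $\int X^2=1$.

Let $H$ be continuously differentiable with $H(0)=0$, and abbreviate $H(\psi),H'(\psi)$ to $H,H'$. The function $\varphi=vH(\psi)$ vanishes at $o$ and $\dagger$, and $\nabla_e\varphi=\int_0^1(HX+H'Y)|_e$. So \eqref{eq:harm} and \eqref{eq:lin} read
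\begin{align}
\int(HX^2+H'XY)&=0,\label{eq:one}\\
\int\big(\psi HX^2+(H+\psi H')XY\big)+\int H'Y^2&=-\int h\,(HX^2+H'XY).\label{eq:two}
\end{align}
The first integral in \eqref{eq:two} is zero, by \eqref{eq:one} for the function $s\mapsto sH(s)$.

Fix $p\ge2$ and let $\rho=(\int|\psi|^pX^2)^{1/p}$. We claim that $\rho\le3p\eta$. Assume $\rho>0$, and define $\xi\ge0$ by $\int|\psi|^{p-2}Y^2=\rho^{p-2}\xi^2$. Equation \eqref{eq:one} for $H(s)=|s|^p$ and Cauchy--Schwarz give
\[
\rho^p\le p\int|\psi|^{p-1}|XY|\le p\,\rho^{p-1}\xi,\qquad\text{so}\qquad\rho\le p\,\xi.
\]
By H\"older's inequality, $\int|\psi|^qX^2\le\rho^q$ for $0\le q\le p$. Hence \eqref{eq:two} for $H(s)=|s|^{p-2}s$ gives
\[
(p-1)\rho^{p-2}\xi^2\le\eta\rho^{p-1}+\eta(p-1)\rho^{p-2}\xi.
\]
Thus $\xi^2\le\eta\rho/(p-1)+\eta\xi\le3\eta\xi$, which proves the claim. Keeping only the releasing exits in the integral defining $\rho$, we obtain
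\begin{equation}\label{eq:Lp}
\sum_{e\ \rm releasing}\nu(e)|\psi(y_e)|^p\le(3p\eta)^p.
\end{equation}

\emph{Conclusion.} At each time $t$ take $p=2+\log(1/\nu(A))$. By H\"older's inequality and \eqref{eq:Lp},
\[
\sum_{e\in A}\nu(e)|\psi(y_e)|\le3p\eta\,\nu(A)^{1-1/p}\le8.2\,p\eta\,\nu(A).
\]
Now \eqref{eq:der} gives $|\dot p|=|\dot\nu(A)|/\nu(A)\le2\eta+16.4\,p\eta\le18p\eta$, which integrates to the second claim.

Return to the two original networks. If $\nu(A)\ge\delta$, the second claim gives $\log(\nu(A)/\nu'(A))\le\eps$. So $\nu(A)\le e^\eps\nu'(A)+\delta$ for every $A$. The two networks play symmetric roles, so also $b\le e^{6\eta}b'\le e^\eps b'$, and the laws are $(\eps,\delta)$-close.
\end{proof}

\textbf{Discussion.} The theorem is false without the second walk. Take a binary tree of depth $T$ rooted at $o$, with weight $L^t$ on edges at depth $t$ and exits of weight $L^{T+1}$ at the leaves. Multiply the weights of left edges by $e^\eta$ in one network, and those of right edges in the other. As $L\to\infty$, the exit taken encodes $T$ independent randomized responses, so the full composition cost is incurred. The return trip almost never succeeds on this tree, and Algorithm~\ref{alg:trip} abstains. However, it also abstains on easy problems if the starting point is so poor that the search rarely goes back to it. The next section removes this obstacle.

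\section{Hyperparameter Tuning with a Hidden Ladder}\label{sec:ladder}
A \emph{landscape} on a finite set $\Omega$ consists of a distribution $\pi_0$ of full support, a proposal kernel $K$ reversible with respect to $\pi_0$, and a utility $u:\Omega\to[0,1]$. We only sample from $\pi_0$ and $K$ and evaluate $u$. All three may depend on the dataset $\mathcal D$. We assume that between neighbouring datasets each $\pi_0(x)$ and each $K(x,x')$ changes by a factor of at most $e^{\eps_1}$, and each $u(x)$ by at most $\Delta$. For $\lambda>0$ put
\[
\pi(x)\propto\pi_0(x)e^{\lambda u(x)},\qquad\eps_0=\eps_1+\lambda\Delta.
\]
An exact sample from $\pi$ is $2\eps_0$-DP~\cite{MT}. Two cases matter for tuning over a candidate set $\mathcal S$.

\begin{itemize}
\item \emph{Non-private runs.} Let $\Omega=\mathcal S$, with $\pi_0$ and $K$ public. Following~\cite{NRS,DW}, let $u(s)$ be the accuracy on a public validation set, averaged over $k$ models trained on disjoint parts of $\mathcal D$. The partition and the seeds are fixed independently of the data. Then $\eps_0=\lambda/k$, and one private training run follows the search.
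\item \emph{Private runs.} Let a state be a candidate together with the outcome of an $\eps$-DP run, including its reported score $u$. To sample $\pi_0$ or $K$, draw a candidate from a public prior or from a public kernel reversible for that prior, and train afresh, as in pseudo-marginal methods~\cite{AR}. Then $\Delta=0$ and $\eps_0=\eps$ for every $\lambda$, and the output contains the trained model.
\end{itemize}

We give the search a way back by simulated tempering~\cite{MP}, with regeneration at the hottest level~\cite{GT}. Let $J=\lceil\lambda\rceil$, $\lambda_i=i\lambda/J$, and $\pi_i=\pi_0e^{\lambda_iu}/Z_i$, where $Z_i$ is the normalizer. Thus $\pi_J=\pi$ and $1\le Z_{i+1}/Z_i\le e$. Given level weights $w_0=1,w_1,\dots,w_j$, put $m_i(x)=w_i\pi_0(x)e^{\lambda_iu(x)}$.

The \emph{ladder} $\mathcal L_j$ has vertices $o$ and $(i,x)$ for $0\le i\le j$ and $x\in\Omega$. From $o$ the walk moves to $(0,x)$ with $x\sim\pi_0$. At $(i,x)$ it attempts one of five moves, chosen uniformly, and idles if the attempt fails.
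\begin{enumerate}
\item Draw $x'\sim K(x,\cdot)$ and go to $(i,x')$ with probability $\min\{1,e^{\lambda_i(u(x')-u(x))}\}$.
\item If $i<j$, go to $(i+1,x)$ with probability $\min\{1,m_{i+1}(x)/m_i(x)\}$.
\item If $i>0$, go to $(i-1,x)$ with probability $\min\{1,m_{i-1}(x)/m_i(x)\}$. If $i=0$, go to $o$.
\item If $i=j$, take a releasing exit, identified with $x$, with probability $\gamma$.
\item Take a non-releasing exit with probability $\gamma'$.
\end{enumerate}
This is the walk on a network, and it uses an edge $e$ at $(i,x)$ with probability $c_e/(5m_i(x))$. The weights are $w_i\pi_0(x)K(x,x')e^{\lambda_i\min\{u(x),u(x')\}}$ within a level, $\min\{m_i(x),m_{i+1}(x)\}$ between levels, $\pi_0(x)$ at $o$, and $\gamma m_j(x)$ and $\gamma'm_i(x)$ on the two kinds of exits.

The \emph{ideal} ladder has $w_i=1/Z_i$ and no exits. Let $\tau(\mathcal D)$ be the maximum over $j\le J$ of the expected time that the ideal ladder of height $j$ takes to reach $o$ from $(j,x)$, with $x\sim\pi_j$. If move 1 has relaxation time at most $t_{\rm rel}$ at every level, then $\tau(\mathcal D)=O(J^2t_{\rm rel})$ (Appendix~\ref{app}).

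The level weights must be learned from the data, and releasing them one at a time would bring composition back. Algorithm~\ref{alg:main} keeps them hidden. Its update (line 9) is a contraction as long as return trips mostly succeed. A single test (line 10), in the manner of propose-test-release~\cite{DL}, checks this condition for all levels at once.

\begin{algorithm}[ht]
\caption{\textbf{Hyperparameter Tuning with a Hidden Ladder}}\label{alg:main}
\KwIn{A landscape; $\lambda>0$; budget $\tau\ge1$; $\beta,\delta\in(0,1)$; test parameters $a>0$, $b_*\in(0,1/5]$.}
\KwOut{A state in $\Omega$, or $\bot$.}
$\Lambda\leftarrow e^{37\eps_0}$, \ $\bhi\leftarrow b_*/\Lambda$, \ $\bmid\leftarrow(\delta/3)^{1/a}\bhi/\Lambda$, \ $\blo\leftarrow\frac12(\beta/3)^{\max\{1,1/a\}}\bmid$\;
$\gamma\leftarrow\blo^2/(64\tau)$, \ $\gamma'\leftarrow\gamma\blo/(20(J+1))$, \ $N\leftarrow\lceil N_0\log(3J/\beta\delta)/(\eps_0^2\gamma')\rceil$ for a large constant $N_0$\;
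$w_0\leftarrow1$, \ $z\leftarrow\blo$\;
\For{$j=0,1,\dots,J$}{
$\hat b_j\leftarrow$ fraction of $N$ runs of Algorithm~\ref{alg:trip} on $\mathcal L_j$ that return $\bot$\;
$\hat C_j\leftarrow$ fraction of $N$ walks from $o$ in $\mathcal L_j$ that exit before returning to $o$\;
$z\leftarrow\max\{z,\hat b_j\}$\;
\lIf{$z\ge\bhi$ or $\hat C_j=0$}{\Return $\bot$}
$w_{j+1}\leftarrow\gamma w_j/\hat C_j$ \tcp*{Never released}
}
Continue with probability $q(z)=1/(1+(z/\bmid)^a)$, and otherwise \Return $\bot$\;
\Return the output of a fresh run of Algorithm~\ref{alg:trip} on $\mathcal L_J$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $0<\eps_0\le1$, $\tau\ge1$ and $\beta,\delta,\theta\in(0,1)$, and put $W=J^3\tau^2\eps_0^{-2}\log(3J/\beta\delta)$. The following hold with no assumption on mixing.
\begin{enumerate}
\item[(i)] With $a=\theta/74$ and $b_*=\theta\delta/10^4$, Algorithm~\ref{alg:main} is $((2+\theta)\eps_0,\delta)$-DP. It takes at most $W(3/\beta\delta)^{O(1/\theta)}$ steps in expectation.
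\item[(ii)] With $a=\log(3/\delta)$ and $b_*=1/5$, it is $(O(\eps_0\log(3/\delta)),\delta)$-DP. It takes $O(W/\beta^6)$ steps in expectation.
\end{enumerate}
In both cases, on every dataset with $\tau(\mathcal D)\le\tau$, the output is within total variation distance $\beta$ of $\pi$.
\end{theorem}

\begin{proof}
We bound the running time, show that the hidden weights are stable, and then prove privacy and utility in turn.

\emph{Running time and estimates.} Every step from a vertex other than $o$ exits with probability at least $\gamma'/5$. Each walk therefore has expected length $O(1/\gamma')$, and the total is $O(JN/\gamma')=O(W/\blo^6)$. Substituting $\blo$ gives both stated bounds. A step uses at most one sample and one new evaluation of $u$.

Let $C_j$ and $b_j$ be the quantities $C$ and $b$ of Section~\ref{sec:trip} for the ladder $\mathcal L_j$ that the algorithm has built. By \eqref{eq:cap}, $C_j=\sum_x\pi_0(x)(1-v(0,x))$. This is the probability estimated in line 6, and it is at least $\gamma'/5$. Call an execution of the loop \emph{accurate} if, at every level it reaches, both
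\[
\hat C_j/C_j\qquad\text{and}\qquad\max\{\hat b_j,\blo\}/\max\{b_j,\blo\}
\]
lie in $[e^{-\eps_0/2},e^{\eps_0/2}]$. Since $\blo\ge\gamma'$, the Chernoff bound shows that, given the past, a level violates this with probability at most $4\exp(-\Omega(N\eps_0^2\gamma'))$. For large $N_0$, an execution is thus inaccurate with probability at most $\min\{\beta,\delta\}/3$.

\emph{Stability of the weights.} Fix neighbouring datasets and an arbitrary accurate execution on each, marking the second with primes. We show by induction that for every level $j$ reached by both,
\begin{equation}\label{eq:w}
|\log(w'_i/w_i)|\le4\eps_0\qquad\text{for all }i\le j.
\end{equation}
This holds for $j=0$. Assume it for $j$, and put $\sigma=\log(w'_j/w_j)$. From the list of edge weights, the log-ratios $h_e$ between $\mathcal L'_j$ and $\mathcal L_j$ satisfy
\begin{equation}\label{eq:h}
|h_e|\le\eta:=6\eps_0\ \text{ on all edges},\qquad|h_e-\sigma|\le\eps_0\ \text{ on releasing exits}.
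\end{equation}
Suppose that both executions pass line 8 at level $j$. Then $b_j\le e^{\eps_0/2}\bhi$. Interpolate between the two ladders as in Theorem~\ref{thm:trip}. By \eqref{eq:L2}, we have $b\le e^{36\eps_0}b_j\le b_*$ along the whole path. The releasing exits carry a share $1-b$ of the energy, and $|h_e-\sigma|\le10\eps_0$ on the other edges. So \eqref{eq:der} gives
\begin{equation}\label{eq:hbar}
|\bar h-\sigma|\le(1+9b_*)\eps_0\le3\eps_0.
\end{equation}
Integrating, $|\log(C'_j/C_j)-\sigma|\le3\eps_0$. Line 9 gives $\log(w'_{j+1}/w_{j+1})=\sigma-\log(\hat C'_j/\hat C_j)$, which by accuracy has absolute value at most $4\eps_0$. This proves \eqref{eq:w}.

By \eqref{eq:h} and Theorem~\ref{thm:trip}, $b_j$ and $b'_j$ are within a factor $e^{36\eps_0}$ at every level reached by both executions. After line 7 at any such level, $z$ and $z'$ are therefore within a factor $\Lambda$.

\emph{Privacy.} Continue to condition on the two executions. Suppose that one of them stops at line 8, and consider the first level where this happens. There both $z$ and $z'$ are at least $\bhi/\Lambda$, and they never decrease. Since $q(\bhi/\Lambda)\le\delta/3$, both executions return $\bot$ with probability at least $1-\delta/3$. Their outputs are then $(0,\delta/3)$-close.

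Suppose instead that neither stops. Both $\log q$ and $\log(1-q)$ are $a$-Lipschitz functions of $\log z$, so the two coins in line 10 are $(37a\eps_0,0)$-close. If the outcomes of line 11 are $(\eps_2,\delta/3)$-close, then the outputs are $(37a\eps_0+\eps_2,\delta/3)$-close. In case (ii), Theorem~\ref{thm:trip} and \eqref{eq:h} give $\eps_2=O(\eps_0\log(3/\delta))$.

In case (i) we show that $\eps_2=(2+\theta/2)\eps_0$ works. Interpolate between $\mathcal L_J$ and $\mathcal L'_J$. For $A\subseteq\Omega$, equations \eqref{eq:der}, \eqref{eq:L2}, \eqref{eq:h} and \eqref{eq:hbar} and Cauchy--Schwarz give
\[
|\dot\nu(A)|\le(2+9b_*)\eps_0\,\nu(A)+24\eps_0\sqrt{b_*\nu(A)}\le\eps_2\big(\nu(A)+288b_*/\theta\big).
\]
The last step uses $9b_*\le\theta/4$ and $24\sqrt{b_*\nu}\le\theta\nu/4+576b_*/\theta$. Thus $\nu(A)+288b_*/\theta$ changes by a factor of at most $e^{\eps_2}\le e^{5/2}$ along the path. The outcome $\bot$ has probability at most $b_*$ at both ends. The additive error is at most $(e^{5/2}-1)288b_*/\theta+b_*\le\delta/3$, as needed. Finally, $37a\eps_0+\eps_2=(2+\theta)\eps_0$.

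So, given any two accurate executions, the outputs are close with the claimed first parameter and with $\delta/3$ as the second. Average over two independent executions. One of them is inaccurate with probability at most $2\delta/3$, and the privacy claims follow.

\emph{Utility.} Let $\tau(\mathcal D)\le\tau$. Let $L$ be the weighted Laplacian of the ideal ladder of height $j$, with the row and column of $o$ removed. Regard $\pi_i$ as a vector supported on level $i$. The walk from $y$ spends an expected $5L^{-1}(y,(i,x))\,\pi_i(x)$ steps at $(i,x)$ before reaching $o$. Hence $5\langle\pi_j,L^{-1}\pi_j\rangle\le\tau$. By Cauchy--Schwarz, every $f$ with $f(o)=0$ satisfies
\begin{equation}\label{eq:hardy}
\langle\pi_j,f\rangle^2\le(\tau/5)\,\langle f,Lf\rangle.
\end{equation}

Fix an accurate execution. We show by induction that it reaches every level and that the masses $M_i=w_iZ_i$ lie in $[1/2,5]$. We have $M_0=1$. Assume the claim for all $i\le j$. Then each inner weight of $\mathcal L_j$ is at least half its ideal value, and
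\[
\zeta:=\frac{\gamma'\sum_{i\le j}M_i}{\gamma M_j}\le\frac{\blo}2.
\]
Take $f=1-v$ in $\mathcal L_j$ and put $\bar f=\langle\pi_j,f\rangle$. By \eqref{eq:cap},
\begin{equation}\label{eq:C}
\gamma M_j(1-\bar f)\le C_j\le\gamma M_j(1+\zeta)\le10\gamma.
\end{equation}
Since $\langle f,Lf\rangle\le2C_j$, inequality \eqref{eq:hardy} gives $\bar f^{\,2}\le4\tau\gamma$, that is, $\bar f\le\blo/4$. By \eqref{eq:nu} and \eqref{eq:C}, $\nu(x)\ge\pi_j(x)v(j,x)^2/(1+\zeta)$. As $1-2f\le v^2\le1$,
\begin{equation}\label{eq:tv}
\sum_x\min\{\nu(x),\pi_j(x)\}\ge\frac{1-2\bar f}{1+\zeta}\ge1-\blo.
\end{equation}
In particular $b_j\le\blo$. So $z$ stays below $2\blo<\bhi$, and line 8 is passed. Moreover $M_{j+1}=(\gamma M_j/\hat C_j)(Z_{j+1}/Z_j)$ lies between $e^{-1/2}/(1+\zeta)$ and $e^{3/2}/(1-\bar f)$. Both numbers are in $[1/2,5]$ because $\blo\le1/30$. This completes the induction.

The execution is inaccurate with probability at most $\beta/3$. If it is accurate, line 10 returns $\bot$ with probability at most $(2\blo/\bmid)^a\le\beta/3$. By \eqref{eq:tv}, the outcome of line 11 is then within $\blo\le\beta/3$ of $\pi$. The three errors add up to at most $\beta$.
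\end{proof}

\textbf{Discussion.} With non-private runs and a uniform prior, $\E_\pi u\ge\max u-\log|\mathcal S|/(k\eps_0)$. When $\tau(\mathcal D)\le\tau$, the tuner attains this full-grid guarantee up to $\beta$ without visiting the grid. For example, take $d$ hyperparameters with $r$ values each, and let $K$ resample a random one. If $u$ is additive across hyperparameters, each $\pi_i$ is a product measure and $t_{\rm rel}\le dr$. Perturbing $u$ by $O(1/\lambda)$ changes $t_{\rm rel}$ by a constant factor. On such a dataset, $\mathrm{poly}(d,r,\lambda)$ evaluations replace $r^d$, for fixed privacy and accuracy parameters. If the guess about this structure is wrong, the privacy guarantee is unchanged.

A weaker utility guarantee holds without any mixing. Let $\pi_0$ be uniform, and let $K$ choose a uniform neighbour in an $r$-regular graph. Suppose $x$ has a neighbour $x'$ with $u(x')\ge u(x)+g$, joined to it on level $J$ by the edge $e$. Then $c_e=m_J(x)/r$ and $v(J,x)^2\le2v(J,x')^2+2(\nabla_ev)^2$, so \eqref{eq:nu} gives
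\[
\nu(x)\le2\exp(-\lambda g)\,\nu(x')+2\gamma r\,c_e(\nabla_ev)^2/C.
\]
Summing over such $x$, the tuner releases a candidate that one move would improve by $g$ with probability at most $2r(\exp(-\lambda g)+\gamma)$.

Private runs may also be $(\eps,\delta_1)$-DP. On two neighbouring datasets, their laws are within total variation distance $\delta_1$ of laws that are $(\eps,0)$-close~\cite{KOV}, and our proof compares any such pair of landscapes. If the theorem gives $(\eps',\delta)$-DP with an expected number of runs at most $T$, then $\delta$ grows by at most $(1+e^{\eps'})T\delta_1$. As usual, only the output is released, and the running time is not.

\section{Conclusion}
The privacy cost of a reversible propose-test search need not grow with the utility it gains, and it need not rest on convergence. A return trip makes the last iterate private, and a ladder with hidden weights lets that trip succeed whenever simulated tempering mixes. The resulting tuner approaches the privacy cost of the exact exponential mechanism on all datasets. We have not optimized its polynomial overhead, which is too large for direct use with expensive training runs. It remains open whether the same guarantees are possible with pure DP, or with a constant privacy factor in time polylogarithmic in $1/\delta$.

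\appendix
\section{Return Time and Relaxation Time}\label{app}
\begin{proposition}
If the Metropolis kernel of move 1 has spectral gap at least $1/t_{\rm rel}$ at every level, where $t_{\rm rel}\ge1$, then $\tau(\mathcal D)\le220J^2t_{\rm rel}$.
\end{proposition}

\begin{proof}
Fix the ideal ladder of height $j$, with $L$ as above. The expected return time is $5\sum_{i\le j}\langle\pi_j,L^{-1}\pi_i\rangle$. Since $L^{-1}$ is positive definite, this is at most $5(J+1)\max_i\langle\pi_i,L^{-1}\pi_i\rangle$. Also $\langle\pi_i,L^{-1}\pi_i\rangle$ is the supremum of $\langle\pi_i,f\rangle^2/\langle f,Lf\rangle$ over nonzero $f$ with $f(o)=0$.

Write $f_l=f(l,\cdot)$, and let $\mu_l$ be $\min\{\pi_l,\pi_{l+1}\}$ normalized to a probability distribution. Since $\pi_{l+1}\ge\pi_l/e$, we have $\mu_l\le e\min\{\pi_l,\pi_{l+1}\}$. Now
\[
\E_{\pi_i}f_i=\E_{\pi_0}f_0+\sum_{l<i}\Big[(\E_{\mu_l}f_l-\E_{\pi_l}f_l)+\E_{\mu_l}(f_{l+1}-f_l)+(\E_{\pi_{l+1}}f_{l+1}-\E_{\mu_l}f_{l+1})\Big].
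\]
We bound the square of each term by Jensen's inequality. The square of $\E_{\pi_0}f_0$ is at most the energy of $f$ on the edges at $o$. In the bracket, the square of the middle term is at most $e$ times the energy between levels $l$ and $l+1$. The square of the first is at most $e\operatorname{Var}_{\pi_l}f_l$, hence at most $e\,t_{\rm rel}$ times the energy within level $l$. The last is treated in the same way on level $l+1$.

There are at most $3J+1$ terms, and each edge is used at most twice. By Cauchy--Schwarz, $\langle\pi_i,f\rangle^2\le2e(3J+1)t_{\rm rel}\langle f,Lf\rangle$. Therefore $\tau(\mathcal D)\le10e(J+1)(3J+1)t_{\rm rel}\le220J^2t_{\rm rel}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AT} J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.
\bibitem{AR} C. Andrieu and G. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Annals of Statistics}, 2009.
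\bibitem{BBM} N. Bhatnagar, A. Bogdanov and E. Mossel. The computational complexity of estimating MCMC convergence time. RANDOM, 2011.
\bibitem{CL} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.
\bibitem{DW} Y. Ding and X. Wu. Revisiting hyperparameter tuning with differential privacy. arXiv:2211.01852, 2022.
\bibitem{DL} C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{DRV} C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. FOCS, 2010.
\bibitem{Fill} J. Fill. An interruptible algorithm for perfect sampling via Markov chains. \emph{Annals of Applied Probability}, 1998.
\bibitem{GT} C. Geyer and E. Thompson. Annealing Markov chain Monte Carlo with applications to ancestral inference. \emph{Journal of the American Statistical Association}, 1995.
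\bibitem{Ghazi} B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi and C. Zhang. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183, 2025.
\bibitem{GLL} S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
\bibitem{HJDH} M. Heikkil\"a, J. J\"alk\"o, O. Dikmen and A. Honkela. Differentially private Markov chain Monte Carlo. NeurIPS, 2019.
\bibitem{KOV} P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. ICML, 2015.
\bibitem{LT} J. Liu and K. Talwar. Private selection from private candidates. STOC, 2019.
\bibitem{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{MP} E. Marinari and G. Parisi. Simulated tempering: A new Monte Carlo scheme. \emph{Europhysics Letters}, 1992.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
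\bibitem{Moser} J. Moser. On Harnack's theorem for elliptic differential equations. \emph{Communications on Pure and Applied Mathematics}, 1961.
\bibitem{NRS} K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
\bibitem{PS} N. Papernot and T. Steinke. Hyperparameter tuning with Renyi differential privacy. ICLR, 2022.
\bibitem{SRS} J. Seeman, M. Reimherr and A. Slavkovi\'c. Exact privacy guarantees for Markov chain implementations of the exponential mechanism with artificial atoms. NeurIPS, 2021.
\bibitem{THT} S. Trebst, D. Huse and M. Troyer. Optimizing the ensemble for equilibration in broad-histogram Monte Carlo simulations. \emph{Physical Review E}, 2004.
\bibitem{HyPO} H. Wang, S. Gao, H. Zhang, W. Su and M. Shen. DP-HyPO: An adaptive private hyperparameter optimization framework. arXiv:2306.05734, 2023.
\bibitem{WFS} Y.-X. Wang, S. Fienberg and A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.
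\end{thebibliography}

\end{document}
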